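\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\Pois}{\mathrm{Pois}}
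\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\renewcommand{\bar}{\overline}

\begin{document}
\title{Belief Propagation and the Polynomial-time Cram\'er--Rao Bound\\ in the Degree-correlated Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the clusters of a sparse stochastic block model have distinct average degrees, local algorithms can estimate both the clusters, by belief propagation (BP), and the model parameters, by counting small trees. We prove that on any interval of edge densities, apart from countably many points, one of these two algorithms can be beaten in polynomial time if and only if the other can. This holds for any fixed number of clusters, any constant average degree, and any positive nonsingular connectivity matrix. Tree counts estimate the parameters in linear time with covariance approaching $I^{-1}/n$, and at almost every density the matrix $I$ is given by the linearized density evolution of BP. The conjectured optimality of BP is therefore equivalent to a Cram\'er--Rao bound, with sharp constant $I^{-1}$, for all polynomial-time estimators. The same reductions show, with no computational assumption, that tree counts carry the Fisher information of the whole graph on exactly those intervals where BP is Bayes-optimal. The proofs extract information about the labels from the reaction of an arbitrary estimator to one added edge.
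\end{abstract}

\section{Introduction}
In the stochastic block model, $n$ vertices receive independent labels from a distribution $\pi$ on $q$ clusters, and two vertices with labels $k$ and $l$ are joined with probability $C_{kl}/n$. Given the graph, one may try to \emph{recover} the labels or to \emph{learn} the parameters $\theta=(\pi,C)$. What is known about learning depends on the degrees:
\begin{itemize}
\item \emph{Growing degrees.} If the average degree grows faster than $\log n$, maximum likelihood does as well as if the labels were observed \cite{BCCZ}.
\item \emph{Bounded and equal degrees.} For two symmetric clusters, cycle counts estimate the parameters consistently above the Kesten--Stigum threshold, and no estimator does so below it \cite{MNS}. The Fisher information of cycle counts is studied in \cite{Gh}.
\item \emph{Bounded and distinct degrees.} Under rank conditions, the counts of finitely many trees estimate $\theta$ at rate $n^{-1/2}$ \cite{BCL}.
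\end{itemize}
The last case is the generic one at bounded degree. Mossel and Xu \cite{MX} call it \emph{degree-correlated}. For two balanced clusters and degrees tending to infinity, they show that a local algorithm, belief propagation (BP), attains the exact minimum of the recovery error. For very unbalanced clusters BP is suboptimal \cite{Mo}, and it is conjectured that no polynomial-time algorithm improves on it \cite{DKMZ,ZMN,Mo}.

The corresponding question for learning is to find the smallest asymptotic variance that an efficient algorithm can attain. We show that it is the same question. Let $I(\theta)$ be the Fisher information per vertex contained in the counts of all finite trees. We prove that
\begin{center}
\emph{no polynomial-time algorithm recovers the labels better than BP\\ if and only if\\ no polynomial-time algorithm learns $\theta$ better than from one observation of $\mathcal N(\theta,I^{-1}/n)$.}
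\end{center}
Both directions are black-box reductions between instances with the same number of vertices, and they lose an arbitrarily small fraction of the edges. No restriction to local, spectral or low-degree algorithms is made. The reductions also apply when running time is unlimited, and then they characterize when a linear-time method of moments is statistically efficient. Where BP is optimal among polynomial-time algorithms but not Bayes-optimal, learning has a statistical--computational gap that lies in the constant and leaves the rate $n^{-1/2}$ unchanged.

Our main tool is differentiation of an algorithm. We average its output over random deletions of edges and record how the average reacts to one new edge. Either these reactions reveal something about the labels that BP does not know, or the algorithm knows no more about $\theta$ than the tree counts do. Several ingredients have precedents. Held-out edges are used for validation in \cite{HS}. Lemma~\ref{l:recip} is a distributional form of the symmetry of linear response for BP \cite{WT}. Proposition~\ref{p:good} plays the role that the characterization of closed forms plays in Varadhan's nongradient method \cite[Chapter 7]{KL}, although its proof is different.

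\paragraph*{Related reductions and lower bounds}
For models with equal degrees, Mossel, Sly and Sohn \cite{MSS} relate weak recovery to testing against the Erd\H{o}s--R\'enyi graph, without computational constraints. Ding, Hua, Slot and Steurer \cite{DHSS} deduce hardness of recovery and learning from a low-degree conjecture for that testing problem. These results concern whether the trivial estimator can be beaten, whereas here both benchmarks are nontrivial constants. Closest in spirit is the work of Moitra and Wein \cite{MW}, who determine the exact error tradeoff of efficient tests in the spiked Wigner model, assuming a strengthened low-degree conjecture. We obtain an exact tradeoff from a hypothesis about recovery, and show that this hypothesis is also necessary.

\section{Model and Main Results}
Fix $q\ge2$. Let $\sigma\in[q]^n$ be the labels, $G$ the graph and $A$ its adjacency matrix. Let $\Theta$ be the set of $\theta=(\pi,C)$ such that $\pi$ and the symmetric matrix $C$ have positive entries,
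\[
\det C\ne0,\qquad\text{and}\qquad d=C\pi\ \text{ satisfies }\ d_1<\dots<d_q .
\]
Up to renaming the clusters, this excludes a null set of parameters. Write $t\theta=(\pi,tC)$. A \emph{segment} is a set $\{t\theta:t_1<t<t_2\}$ with $\theta\in\Theta$. With $\circ$ denoting the entrywise product, the local alternatives to $\theta$ are
\[
\theta_h=\big(\pi\circ(1+\alpha/\sqrt n),\ C\circ(1+B/\sqrt n)\big),\qquad h=(\alpha,B),\quad \pi\cdot\alpha=0,\quad B=B^\top .
\]
We describe an estimator $\hat\theta$ by the vector $\hat h$ with $\hat\theta=\theta_{\hat h}$.

\begin{definition}
The word \emph{feasible} means either ``computable in randomized polynomial time'' or ``computable by a randomized algorithm with no time limit''. Every statement below holds under each of the two readings. Algorithms may depend on $\theta$ and may use fixed real constants.
\end{definition}

\subsection{Two Local Algorithms}
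Local BP starts from $p^0_{i\to j}=\pi$ and updates probability vectors by
\[
p^{r+1}_{i\to j}(k)\ \propto\ \pi_k\ee^{-d_k}\prod_{l\in\partial i\setminus j}(Cp^r_{l\to i})_k .
\]
The belief $p_i^{r+1}$ uses all neighbors of $i$. The \emph{error} of an estimator $\hat p=(\hat p_i)$ of the labels is $\frac1n\sum_i\E|e_{\sigma_i}-\hat p_i|^2$, where $e_k$ is the $k$th unit vector.

Let $(T,\tau)$ be the Galton--Watson tree whose root label $\tau_o$ has law $\pi$, and in which a vertex with label $k$ has $\Pois(C_{kl}\pi_l)$ children with label $l$. Let $p=p(T)$ be the law of $\tau_o$ given the unlabeled tree $T$. As $n\to\infty$ and then $r\to\infty$, the error of BP tends to
\[
\mse(\theta)=\E|e_{\tau_o}-p(T)|^2 .
\]

For a finite tree $H$, let $N_H$ be the number of injective homomorphisms from $H$ to $G$. Let $X=(N_H/n)$, where $H$ ranges over the trees with $1$ to $r$ edges. Then $\sqrt n(X-M(\theta))\Rightarrow\mathcal N(0,V(\theta))$, where $M$ and $V$ are polynomial in $\theta$ (Lemma~\ref{l:calc}). Define $\dot M$ by $\dot Mh=\lim\sqrt n(M(\theta_h)-M(\theta))$, and put $I_r=\dot M^\top V^{-1}\dot M$. Algorithm~\ref{alg} is the optimally weighted version of the method of moments of \cite{BCL}.

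\begin{algorithm}[htb]
\caption{Tree counting}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $G$, $q$, and $r\ge2q-1$. Compute $X$.
\STATE Find $(\tilde\pi,\tilde d)$ by matching the star counts to $\sum_k\pi_kd_k^a$ for $a\le 2q-1$.
\STATE Find $\tilde C$ by matching the double-star counts to $\sum_{k,l}\pi_kd_k^aC_{kl}\pi_ld_l^b$ for $a,b\le q-1$.
\STATE Return $\hat\theta=\tilde\theta_u$, where $u=\sqrt n\,I_r^{-1}\dot M^\top V^{-1}(X-M)$ is evaluated at $\tilde\theta=(\tilde\pi,\tilde C)$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
The limit of $I_r$ is described by the derivative of the BP recursion. Write $\Sigma_p=\diag(p)-pp^\top$, and let $T_j$ be the subtrees at the children of the root. A \emph{response in direction $h$} is a square-integrable function $m(T)\in\R^q$ such that almost surely
\begin{equation}\label{e:resp}
m=\Sigma_p\,\xi,\qquad \xi(T)=a+\sum_j\eta(T_j),\qquad \eta_k=\frac{(Cm+(C\circ B)p)_k}{(Cp)_k},
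\end{equation}
where $a=\alpha-(C\circ B)\pi-C\,\E m$. Primes will refer to an independent copy $(T',\tau')$. Put
\begin{equation}\label{e:g}
Z=p^\top Cp',\qquad g(T,T')=\frac{m^\top Cp'+p^\top Cm'+p^\top(C\circ B)p'}{Z}.
\end{equation}

\begin{theorem}\label{t:local}
Let $\theta\in\Theta$ and $r\ge2q-1$. Algorithm~\ref{alg} runs in expected time $O(n)$, and $\hat h-h\Rightarrow\mathcal N(0,I_r^{-1})$ under every $\theta_h$. As $r\to\infty$, $I_r$ increases to a finite positive definite form $I=I(\theta)$. At almost every point of every segment, responses exist in all directions, and for any response $m$ in direction $h$ and any $\tilde h=(\tilde\alpha,\tilde B)$,
\begin{equation}\label{e:formula}
I(h,\tilde h)=\tilde\alpha\cdot(\pi\circ\alpha-\E m)+\tfrac12\,\E\big[g\;p^\top(C\circ\tilde B)p'\big].
\end{equation}
\end{theorem}

The functions $t\mapsto\mse(t\theta)$ and $t\mapsto I(t\theta)$ are monotone, because edges can be deleted at random (for $I$, see the proof of Proposition~\ref{p:good}). Call $\theta$ \emph{regular} if both are right-continuous at $t=1$. All but countably many points of a segment are regular. The following is our main result. Here $Q$ is the standard normal tail function.

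\begin{theorem}\label{t:main}
For every segment $\cJ$, the following are equivalent.
\begin{enumerate}
\item[(a)] \emph{Recovery.} At every regular $\theta\in\cJ$, every feasible estimator of the labels has error at least $\mse(\theta)-o(1)$.
\item[(b)] \emph{Learning.} At every regular $\theta\in\cJ$, if $h$ is drawn from a finitely supported prior and $G$ is drawn from $\theta_h$, then every feasible $\hat h$ satisfies
\[
\liminf_{n\to\infty}\E|\hat h-h|^2\ \ge\ \E\big|h-\E[h\mid h+\mathsf N]\big|^2,
\]
where $\mathsf N\sim\mathcal N(0,I^{-1})$ is independent of $h$.
\item[(c)] \emph{Testing.} At every regular $\theta\in\cJ$, for every $h$ and $\epsilon\in(0,1)$, every feasible test of $\theta$ against $\theta_h$ with asymptotic level $\epsilon$ has power at most $Q\big(Q^{-1}(\epsilon)-\sqrt{I(h,h)}\big)+o(1)$.
\end{enumerate}
If they hold, then at every regular $\theta\in\cJ$, any feasible estimator with $\hat h-h\Rightarrow\mathcal N(0,\Omega)$ under every $\theta_h$ has $\Omega\succeq I^{-1}$.
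\end{theorem}

Each of these bounds is approached in linear time, by BP or by a function of the output of Algorithm~\ref{alg}. We do not prove (a) for polynomial-time algorithms in general: that is the conjecture of \cite{DKMZ,ZMN,Mo}. The equivalence is unconditional, and so is the next consequence. Let $\mathcal F_n(\theta)$ be the Fisher information about $h$, at $h=0$, in the whole graph $G$.

\begin{corollary}\label{c:fisher}
If BP asymptotically attains the Bayes error at every regular point of a segment, then $\mathcal F_n\to I$ at these points, and Algorithm~\ref{alg} is efficient among all estimators as $r\to\infty$. If BP fails to attain the Bayes error at a regular $\theta$, then for almost every $t$ in some interval $(1,1+\epsilon)$ there is an $h$ with $\limsup_n\mathcal F_n(t\theta)(h,h)>I(t\theta)(h,h)$.
\end{corollary}

The oracle argument of \cite{MX} puts us in the first case whenever the labels at depth $r$ of $T$ become useless for inferring $\tau_o$ as $r\to\infty$. The second case also occurs. Take one community of relative size $\rho$, with rate $a$ inside it and rate $b<a$ elsewhere. Montanari \cite{Mo} shows that if $\rho^2(a-b)^2/((1-\rho)b)$ is fixed below $1/\ee$, $\rho$ is small and $b$ is a large constant, then exhaustive search beats every local algorithm.

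\subsection{Proof Ideas}
If the labels were observed, the score for $h$ would be a combination $\Delta_h$ of counts of \emph{labeled} trees. We split it as $\Delta_h=S_h+U_h$, where $S_h$ is its projection onto the unlabeled counts. Statements (b) and (c) both say that feasible statistics are asymptotically independent of the residual $U_h$.
\begin{itemize}
\item Suppose that BP cannot be beaten. Then the edge derivatives of a smoothed feasible statistic see the labels only through the unlabeled neighborhoods. We show that such derivatives cannot generate a correlation with $U_h$. To do so we project $\Delta_h$ onto all statistics with such derivatives. This projection and $S_h$ both give solutions of \eqref{e:resp}, and a symmetry of \eqref{e:resp} forces them to coincide.
\item Suppose that BP can be beaten. Using held-out degrees, we turn the better estimate into vertex weights that nearly sum to zero on each true cluster. A weighted count of held-out edges is then a control variate. An algebraic argument shows that some such count is correlated with $U_h$.
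\end{itemize}

\subsection{Open Problems}
We have no rate for the convergence $I_r\to I$, and we do not know whether \eqref{e:formula} holds at every regular point. With equal degrees, tree counts do not identify $\theta$. It would be interesting to find the analog of Theorem~\ref{t:main} in that case, with a globally initialized BP as the benchmark.

\subsection{Notation and Organization of the Paper}
We write $\avg$ for a uniform average over vertices or tuples of vertices, and $D_{ij}F=F(G+ij)-F(G-ij)$. Bounded statistics are bounded uniformly in $n$. A function of a rooted graph is \emph{local} if it depends on a neighborhood of bounded radius, and $\varphi(i)$ is its value at vertex $i$ of $G$. For a general $\varphi\in L^2(T)$, a statement about $\varphi(i)$ is read with bounded local approximants, letting $n\to\infty$ first. The same applies to functions of pairs. A subscript or superscript $t$ refers to the parameter $t\theta$.

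Section~\ref{s:tree} collects facts about the tree and its relation to the graph. Section~\ref{s:de} proves Theorem~\ref{t:local}, and Section~\ref{s:red} proves Theorem~\ref{t:main} and Corollary~\ref{c:fisher}. The remaining proofs are in Appendix~\ref{s:app}.

\section{Statistics of the Galton--Watson Tree Model}\label{s:tree}
Let $\emptyset$ be the one-vertex tree, $P_\emptyset$ its probability, and $\Sigma_\emptyset=\Sigma_{p(\emptyset)}$. Let $\deg$ be the degree of the root, and let $T\oplus T'$ be $T$ with $T'$ attached as a new child of the root. Bayes' rule and the Mecke formula \cite{LP} give
\begin{equation}\label{e:mecke}
p(T\oplus T')=\frac{p\circ Cp'}{Z},\qquad \E\sum_j\varphi(T\setminus T_j,T_j)=\E[Z\varphi(T,T')].
\end{equation}

A \emph{pattern} is a finite tree with vertices colored by $[q]$. Let $\cP$ and $\cR$ be the spaces of formal linear combinations of patterns and of rooted patterns. A pattern acts as a function by counting its embeddings that preserve colors, and the root if there is one. Summing over all colorings of a tree gives a count that ignores labels. These sums span subspaces $\cP_0\subset\cP$ and $\cR_0\subset\cR$.

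\begin{lemma}\label{l:dense}
$\cR_0$ is dense in $L^2\big((1+\deg)\,\mathrm d\PP_T\big)$.
\end{lemma}

Let $\cI(m;\tilde h)$ denote the right side of \eqref{e:formula}. The next lemma replaces a uniqueness theorem for \eqref{e:resp}. It needs no contraction or stability assumption.

\begin{lemma}\label{l:recip}
If $m$ and $\tilde m$ are responses in directions $h$ and $\tilde h$, then $\cI(m;\tilde h)=\cI(\tilde m;h)$.
\end{lemma}

Call a function $y(T)$ \emph{balanced} if it is supported on finitely many finite trees and $\E[yp]=0$.

\begin{lemma}\label{l:span}
Suppose that $Cp(\emptyset)$ has distinct coordinates, the largest with index $*$. Let $m$ be a response in direction $(0,e_*e_*^\top)$. For balanced $y$ put
\[
\zeta_y(T)=\E\big[y(T')\,(g(T,T')\,Cp'-Cm')\mid T\big].
\]
Then the functions $\varphi\zeta_y$, with $\varphi$ bounded and local, span a dense subspace of $\{\zeta\in L^2(T;\R^q):p\cdot\zeta=0\}$.
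\end{lemma}

\subsection{Connection between Graph Statistics and Tree Statistics}
For $Y\in\cP$, evaluated on $(G,\sigma)$, put
\[
\bar Y=(Y-\E Y)/\sqrt n,\qquad \ip{Y}{Y'}=\lim_n\E[\bar Y\,\bar{Y'}].
\]
Let $\cH$ be the resulting Hilbert space, with norm $|\cdot|$, and let $\cH_0$ be the closure of $\cP_0$. For $v\in\cH$, a statement about $\bar v$ is read with $Y\in\cP$ in place of $v$, letting $n\to\infty$ and then $Y\to v$. We need four constructions.

\emph{Gradient and divergence.} For $f\in\cR$ let $[f]=\sum_if(i)\in\cP$. Let $f\star f'$ be obtained by joining the two roots and keeping the root of $f$. For a pattern $Y$, let $\nabla Y=\sum f\otimes f'$, where the sum is over directed edges of $Y$ and $f,f'$ are the rooted halves left by deleting the edge. Thus $D_{ij}Y=\nabla Y(i,j)$ when $i$ and $j$ are far apart. For rooted patterns with root colors $k$ and $l$, put
\[
\delta(f\otimes f')=[f\star f']-C_{kl}\big((\E f)[f']+(\E f')[f]\big),
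\]
and extend linearly. For functions of two labeled trees put $(\Psi,\Psi')=\E[C_{\tau_o\tau'_o}\Psi\Psi']$, with norm $\|\cdot\|$.

\emph{Isolated vertices.} For $f\in\cR_0$, let $f\one_k$ be its part with root color $k$, and let $fe_\tau=(f\one_k)_k$. The polynomials $f_N=\sum_{b\le N}(-1)^b\binom{\deg}{b}$ tend to $\one_\emptyset$. Define $[\one_\emptyset e_\tau]$ and $[\one_\emptyset]$ as the corresponding limits in $\cH$, and put
\[
K=[\one_\emptyset e_\tau]-p(\emptyset)[\one_\emptyset]+P_\emptyset\Sigma_\emptyset C[e_\tau]\ \in\cH^q .
\]
Let $\kappa(Y)\in\R^q$ list the coefficients of the one-vertex patterns in $Y$.

\emph{Thinning.} Couple graphs $G_t$ with parameters $t\theta$ and common labels, so that for $s<t$ the graph $G_s$ keeps each edge of $G_t$ independently with probability $s/t$. Thus $G=G_1$, and $G_s$ can be sampled from $G_t$. Let $R=R_{s,t}$ multiply each pattern with $b$ edges by $(s/t)^b$. Then $\E[Y(G_s)\mid\sigma,G_t]=RY(G_t)$.

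\emph{Score.} Put $\Delta_h=\sum_i(\alpha-(C\circ B)\pi)_{\sigma_i}+\sum_{i<j}A_{ij}B_{\sigma_i\sigma_j}\in\cP$. Let $S_h$ be its projection onto $\cH_0$, and let $U_h=\Delta_h-S_h$.

\begin{lemma}\label{l:calc}
The limits above exist, and the following hold.
\begin{enumerate}
\item[(i)] The variables $\bar Y$ are jointly asymptotically normal, with convergence of moments. Averages of local functions of polynomial growth, over vertices or pairs, converge in every $L^b$ to their means on independent trees.
\item[(ii)] For $\Psi\in\cR\otimes\cR$, with $\Psi(i,j)$ evaluated in $G-ij$, we have in $L^2$
\[
\bar{\delta\Psi}=n^{-1/2}\sum_{i\ne j}(A_{ij}-C_{\sigma_i\sigma_j}/n)\Psi(i,j)+o(1).
\]
Moreover, $\ip{Y}{\delta\Psi}=(\Psi,\nabla Y)$.
\item[(iii)] With $\gamma_i=\E[e_{\sigma_i}\mid G,(\sigma_j)_{j\ne i}]$, we have in $L^2$
\[
\bar K=n^{-1/2}\sum_{i\ \mathrm{isolated}}(e_{\sigma_i}-\gamma_i)+o(1).
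\]
Moreover, $\ip YK=P_\emptyset\Sigma_\emptyset\kappa(Y)$.
\item[(iv)] For any $F(\sigma,G_s)$, let $\tilde F=\E[F\mid\sigma,G_t]$ and $\omega_{ij}=tC_{\sigma_i\sigma_j}/n$. Then
\begin{equation}\label{e:smooth}
\var\tilde F+(t/s-1)\sum_{i<j}\E\big[\omega_{ij}(1-\omega_{ij})(D_{ij}\tilde F)^2\big]\le\var F .
\end{equation}
In particular, $|RY|_t^2+\frac12(t/s-1)\|\nabla RY\|_t^2\le|Y|_s^2$, so $R$ extends to $\cH_s$.
\item[(v)] The log-likelihood ratio of $(\sigma,G)$ for $\theta_h$ against $\theta$ is $\bar\Delta_h-|\Delta_h|^2/2+o_\PP(1)$, and its score is $\bar\Delta_h+o(1)$ in $L^2$. The product $\ip{\Delta_h}Y$ is the derivative of $\lim\E Y/n$ in direction $h$. Also $\ip{\Delta_h^t}{Rv}_t=\ip{\Delta_h^s}v_s$.
\end{enumerate}
\end{lemma}

\section{Linearized Density Evolution}\label{s:de}
\begin{definition}
A vector $v\in\cH$ is \emph{blind} if $\ip vK=0$ and there is a square-integrable function $g_v(T,T')$ of the unlabeled trees such that $\ip v{\delta\Psi}=(\Psi,g_v)$ for all $\Psi\in\cR\otimes\cR$.
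\end{definition}

The function $g_v$ is unique by Lemma~\ref{l:dense}. Every $Y\in\cP_0$ is blind, with $g_Y=\nabla Y$.

\begin{lemma}\label{l:blind}
If $v\in\cH_s$ is blind and $t>s$, then $Rv$ is blind and
$|Rv|_t^2+\frac12(t/s-1)\|g_{Rv}\|_t^2\le|v|_s^2$.
\end{lemma}
\begin{proof}
We have $\kappa(RY)=\kappa(Y)$, and at every density the kernel of $\Sigma_\emptyset$ consists of the constant vectors. Hence $\ip{Rv}{K^t}_t$ is a fixed linear image of $\ip v{K^s}_s$, and it vanishes.

Let $T_s$ be the component of the root after thinning $T_t$. Let $\Psi^*$ be the conditional mean of $\Psi(T_t,T_t')$ given the labeled trees $T_s,T_s'$. Then $\Psi^*\in\cR\otimes\cR$, because the part of an embedding inside $T_s$ has a constant expected number of completions. For $Y\in\cP$, the function $\nabla RY$ is $s/t$ times the average of $\nabla Y(T_s,T_s')$ over the thinning. Therefore $\ip{RY}{\delta_t\Psi}_t=\ip Y{\delta_s\Psi^*}_s$, and this extends to $v$ by continuity. So $Rv$ is blind, and $g_{Rv}$ is $s/t$ times the average of $g_v(T_s,T_s')$ over the thinning, which ignores labels.

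Finally, let $Y_j\to v$ with $Y_j\in\cP$. Then $(\Psi,g_{Rv})_t=\lim(\Psi,\nabla RY_j)_t$. Lemma~\ref{l:dense} gives $\|g_{Rv}\|_t\le\liminf\|\nabla RY_j\|_t$, and Lemma~\ref{l:calc}(iv) finishes the proof.
\end{proof}

\begin{proposition}\label{p:good}
Almost every point of every segment is \emph{good}, meaning that:
\begin{enumerate}
\item[(i)] $Cp(\emptyset)$ has distinct coordinates;
\item[(ii)] for every $h$ there is a response $m$ with $\ip{S_h}{S_{\tilde h}}=\cI(m;\tilde h)$ for all $\tilde h$, and there are $Y_j\in\cP_0$ with $Y_j\to S_h$ and $\|\nabla Y_j-g\|\to0$, where $g$ is given by \eqref{e:g};
\item[(iii)] every $U_h$ is orthogonal to every blind vector.
\end{enumerate}
\end{proposition}
\begin{proof}
For $k\ne l$, the exponential sum $\sum_b(C_{kb}-C_{lb})\pi_b\ee^{-td_b}$ is not identically zero, so it has finitely many zeros. This gives (i). By linearity it suffices to prove (ii) and (iii) for a fixed $h$. Let $\cV_t$ be either $\cP_0$ for all $t$, or the space of blind vectors at $t\theta$ for all $t$. Let $\Pi$ be the projection onto its closure.

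\emph{Step 1: the projection has a gradient.} Put
\[
\phi(t)=|\Pi\Delta_h^t|_t^2=\sup_{v\in\cV_t}\big(2\ip{\Delta_h^t}v_t-|v|_t^2\big).
\]
For $s<t$ and $v\in\cV_s$ we have $Rv\in\cV_t$. By Lemmas~\ref{l:calc}(v) and~\ref{l:blind},
\[
\phi(t)-|Rv-\Pi\Delta_h^t|_t^2=2\ip{\Delta_h^t}{Rv}_t-|Rv|_t^2\ \ge\ 2\ip{\Delta_h^s}v_s-|v|_s^2+\tfrac12(t/s-1)\|g_{Rv}\|_t^2 .
\]
Thus $\phi$ is nondecreasing, and so it is differentiable at almost every $t$. Fix such a $t$. Let $s\uparrow t$, and choose $v$ within $t-s$ of the supremum $\phi(s)$. Then $Rv\to\Pi\Delta_h^t$ while $\|g_{Rv}\|_t$ stays bounded.

Rename $t\theta$ as $\theta$. Taking a weak limit and then convex combinations, we obtain $v_j\in\cV$ with $v_j\to\Pi\Delta_h$ and $g_{v_j}\to g$ in $L^2$, for some $g(T,T')$. Since $\nabla\Delta_h=B_{\tau_o\tau_o'}$, the residual $u=\Delta_h-\Pi\Delta_h$ satisfies
\begin{equation}\label{e:u}
u\perp\cH_0,\qquad \ip u{\delta\Psi}=(\Psi,B_{\tau_o\tau'_o}-g),\qquad \ip uK=P_\emptyset\Sigma_\emptyset\big(\alpha-(C\circ B)\pi\big).
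\end{equation}

\emph{Step 2: the residual defines a function $m$.} For $f\in\cR_0$ put $\lambda(f)=\ip u{[fe_\tau]}\in\R^q$. Let $f'\in\cR_0$, evaluated on $T'$. The second relation in \eqref{e:u} reads
\begin{equation}\label{e:key}
\ip u{[f\one_k\star f'\one_l]}=C_{kl}\Big(\lambda_k(f)\,\E[f'p'_l]+\E[fp_k]\,\lambda_l(f')+\E\big[ff'p_kp_l'(B_{kl}-g)\big]\Big).
\end{equation}
Sum over $k$ and $l$. The left side vanishes, since $u\perp\cH_0$. Hence for fixed $f'$, the functional $f\mapsto\lambda(f)^\top C\,\E[f'p']$ is bounded on $L^2(T)$. If $f'$ is the star with $b$ leaves, then $\E[f'p']=(\pi_ld_l^b)_l$. These vectors span $\R^q$ because the degrees are distinct, and $C$ is invertible. So $\lambda(f)=\E[fm]$ for some $m\in L^2$. The summed identity and Lemma~\ref{l:dense} now show that $g$ is given by \eqref{e:g}.

\emph{Step 3: $m$ is a response.} Sum \eqref{e:key} over $l$ only. By \eqref{e:mecke}, the left side is
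\[
\E[(f\star f')m_k]=\E[ff'Z\,m_k(T\oplus T')].
\]
Also $\E[Z|m(T\oplus T')|^2/(1+\deg T)]\le\E|m|^2$. Lemma~\ref{l:dense} therefore gives, almost surely,
\[
Z\,m(T\oplus T')=m\circ Cp'+p\circ\big(Cm'+(C\circ B)p'\big)-g\;p\circ Cp' .
\]
If $m(T)=\Sigma_p\xi$, this says that $m(T\oplus T')=\Sigma_{p(T\oplus T')}(\xi+\eta(T'))$. The definition of $K$ gives $\ip uK=P_\emptyset(m(\emptyset)+\Sigma_\emptyset C\,\E m)$, so $m(\emptyset)=\Sigma_\emptyset a$ by \eqref{e:u}. Now \eqref{e:resp} follows by induction on the degree of the root, with \eqref{e:mecke} transferring null sets.

\emph{Step 4: comparison.} Equation \eqref{e:key} with $f=f'=1$ yields
\[
\ip u{\Delta_{\tilde h}}=\tilde\alpha\cdot\E m+\tfrac12\pi^\top(C\circ B\circ\tilde B)\pi-\tfrac12\E\big[g\,p^\top(C\circ\tilde B)p'\big].
\]
Since $\ip{\Delta_h}{\Delta_{\tilde h}}=\tilde\alpha\cdot(\pi\circ\alpha)+\frac12\pi^\top(C\circ B\circ\tilde B)\pi$, we get $\ip{\Pi\Delta_h}{\Delta_{\tilde h}}=\cI(m;\tilde h)$. For $\cV=\cP_0$ this is (ii).

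At almost every density, both choices of $\cV$ give responses in direction $h$. By Lemma~\ref{l:recip} with $\tilde h=h$, the two projections of $\Delta_h$ have equal norms. The two spaces are nested, so the projections coincide. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
The expected number of subtrees of $G$ with at most $r$ edges is $O(n)$, and they can be listed in proportional time. The matrix $V$ is nonsingular: given $\sigma$, the top-degree part of a nonzero combination of the $N_H$, expanded in the centered edge variables, has variance of order $n$.

A measure with $q$ distinct atoms is determined by its first $2q-1$ moments and depends smoothly on them (Prony's method). Step 3 of the algorithm inverts Vandermonde matrices. So Steps 2 and 3 give a smooth left inverse of $M$ near $M(\theta)$. Hence $\dot M$ is injective and $\tilde\theta-\theta=O_\PP(n^{-1/2})$. A Taylor expansion gives
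\[
\hat h=I_r^{-1}\dot M^\top V^{-1}\sqrt n\,(X-M(\theta))+o_\PP(1),
\]
and Lemma~\ref{l:calc} with Le Cam's third lemma \cite{vdV} gives the limit law under $\theta_h$.

By Lemma~\ref{l:calc}(v), $I_r(h,h)$ is the squared norm of the projection of $\Delta_h$ onto the trees with at most $r$ edges. Thus $I_r(h,h)\uparrow|S_h|^2$. Formula \eqref{e:formula} holds for the response of Proposition~\ref{p:good}(ii), and then for every response by Lemma~\ref{l:recip}.
\end{proof}

\section{Reductions between Learning and Recovery}\label{s:red}
We first restate (b) and (c) in terms of the residual.

\begin{lemma}\label{l:ind}
At any $\theta\in\Theta$, each of the bounds in Theorem~\ref{t:main}(b) and (c) is equivalent to the following property:
\begin{equation}\label{e:ind}
\text{every bounded feasible statistic is asymptotically independent of every }\bar U_h .
\end{equation}
\end{lemma}

Both reductions use held-out degrees to measure the correlation of a vector with the true labels. For $x\in\R^n$ put $\rho(x)=\avg_ix_ie_{\sigma_i}$. Since the $d_k$ are distinct, for each $u>0$ there is a unique function $\psi_u$ with values in $\R^q$, supported on $\{0,\dots,q-1\}$, such that $\E\psi_u(\Pois(ud_k))=e_k$ for all $k$. It is continuous in $u$.

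\begin{lemma}\label{l:val}
Let $0\le s<t$, and let $x$ be a bounded, possibly randomized, function of $(\sigma,G_s)$. Put $\hat\rho(x)=\avg_ix_i\,\psi_{t-s}(\deg_{G_t\setminus G_s}i)$. Then $\E|\hat\rho(x)-\rho(x)|^2=O(1/n)$.
\end{lemma}
\begin{proof}
Condition on $\sigma$, $G_s$ and $x$. The new edges are independent. The new degree of $i$ is within total variation $O(|\rho(\one)-\pi|+(1+\deg_{G_s}i)/n)$ of $\Pois((t-s)d_{\sigma_i})$, which bounds the bias. One edge changes $\hat\rho$ by $O(1/n)$, so the variance is $O(1/n)$ by the Efron--Stein inequality.
\end{proof}

\subsection{Better Learning Gives Better Recovery}
\begin{lemma}\label{l:nocorr}
Assume (a), and let $\theta\in\cJ$ be regular. For every feasible $x(G)\in[-1,1]^n$ and every $k$, the variable $\beta=\avg_ix_i(\one\{\sigma_i=k\}-p_i^r(k))$ satisfies $\lim_r\limsup_n\E\beta^2=0$.
\end{lemma}
\begin{proof}
Take $t>1$ with $t\theta\in\cJ$ regular. From $G_t$, sample $G$ and compute the estimate $\hat\beta$ provided by Lemma~\ref{l:val}. The feasible estimator $p_i^r+\hat\beta x_ie_k$ has error at most that of $p^r$, minus $\E\beta^2$, plus $\E(\hat\beta-\beta)^2$. By (a) at $t\theta$,
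\[
\limsup_r\limsup_n\E\beta^2\le\mse(\theta)-\mse(t\theta).
\]
Let $t\downarrow1$.
\end{proof}

\begin{proposition}\label{p:forward}
Assume (a), and let $\theta\in\cJ$ be good and regular. For $s<1$, every bounded feasible statistic $F(G_s)$ is asymptotically independent of $\bar U_h(\sigma,G)$.
\end{proposition}
\begin{proof}
Let $\tilde F=\E[F\mid G]=\E[F\mid\sigma,G]$ and $\Gamma_{ij}=\sqrt n\,D_{ij}\tilde F$. By \eqref{e:smooth},
\begin{equation}\label{e:Gamma}
\E\avg_{i,j}\Gamma_{ij}^2=O(1).
\end{equation}
On any input graph, averaging $n^3$ independent runs of $F$ on thinned copies computes $\Gamma_{ij}$ up to $o(1)$ with probability $1-o(1)$. We may therefore treat truncations of $\Gamma$ as feasible.

Pass to a subsequence along which $\tilde F$ and all $\bar Y$ converge jointly in law. Fix $Y_0\in\cP$, put $\Phi=\exp(\ii\bar Y_0)$, and define
\[
\Lambda(Y)=\lim_n\E\big[\tilde F\,\Phi\,(\bar Y-\ii\ip Y{Y_0})\big].
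\]
This is a bounded functional, so $\Lambda=\ip{v_1}\cdot+\ii\ip{v_2}\cdot$ with $v_1,v_2\in\cH$. We show that $v_1$ and $v_2$ are blind.

\emph{Step 1: isolated vertices.} Let $j$ be isolated, and condition on $G$ and the other labels. Then $\tilde F$ is fixed, and $\Phi$ depends on $\sigma_j$ only through the factor $\exp(\ii\kappa(Y_0)_{\sigma_j}/\sqrt n)$. So the conditional mean of $\Phi(e_{\sigma_j}-\gamma_j)$ is $\ii\Phi\Sigma_{\gamma_j}\kappa(Y_0)/\sqrt n+O(1/n)$. Summing over $j$ and using Lemma~\ref{l:calc}(iii) gives $\Lambda(K)=0$.

\emph{Step 2: integration by parts.} By Lemma~\ref{l:calc}(ii),
\[
\E[\tilde F\Phi\,\bar{\delta\Psi}]=\E\avg_{i,j}C_{\sigma_i\sigma_j}\Psi(i,j)\,\sqrt n\,D_{ij}(\tilde F\Phi)+o(1).
\]
Here we may replace $\sqrt nD_{ij}(\tilde F\Phi)$ by $\Phi\Gamma_{ij}+\ii\tilde F\Phi\nabla Y_0(i,j)$, by \eqref{e:Gamma} and the moment bounds on $\Psi$ and $D_{ij}Y_0$. The second term contributes $\ii\E[\tilde F\Phi](\Psi,\nabla Y_0)+o(1)$, which cancels the correction in $\Lambda$. Hence
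\begin{equation}\label{e:Lam}
\Lambda(\delta\Psi)=\lim_n\E\Big[\Phi\avg_{i,j}\Gamma_{ij}\,C_{\sigma_i\sigma_j}\Psi(i,j)\Big].
\end{equation}

\emph{Step 3: removing the labels.} It suffices to treat $\Psi=f\otimes f'$ for two rooted patterns. Let $H$ be their disjoint union, with coloring $c$ and roots $o,o'$. For a tuple $\bj=(j_u)_{u\in H}$ of distinct vertices, let $H_\bj$ be the corresponding copy of $H$. For a coloring $b$ of $H$, put
\[
w_b(\bj)=\prod_{uu'\in E(H)}C_{b_ub_{u'}}\prod_{u\in H}p^r_{j_u}(b_u),
\]
with beliefs computed in $G-H_\bj$. Define the label-free local function
\[
\Psi_r(i,j)=C_{c_oc_{o'}}\sum_{\bj:\ H_\bj\subset G,\ (j_o,j_{o'})=(i,j)}\frac{w_c(\bj)}{\sum_bw_b(\bj)} .
\]
On a pair of trees, each ratio tends as $r\to\infty$ to the posterior probability that the copy has coloring $c$. By dominated convergence, $\Psi_r\to\E[C_{\tau_o\tau'_o}\Psi\mid T,T']$ in $L^2$.

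Let $x(G,\bj)$ be any bounded feasible array. We insert the edges of $H_\bj$ instead of requiring them to be present. Since $H$ has two fewer edges than vertices, and the insertion changes $\Phi$ by $o_\PP(1)$,
\begin{align*}
&n^{-2}\,\E\Big[\Phi\sum_{\bj:H_\bj\subset G}x(G,\bj)\prod_u\one\{\sigma_{j_u}=b_u\}\Big]\\
&\qquad=\E\Big[\Phi\avg_\bj x(G+H_\bj,\bj)\prod_{uu'\in E(H)}C_{b_ub_{u'}}\prod_u\one\{\sigma_{j_u}=b_u\}\Big]+o(1).
\end{align*}
Now replace the indicators by $p^r_{j_u}(b_u)$, one $u$ at a time. If the other coordinates of $\bj$ are chosen at random, then $j_u\mapsto x(G+H_\bj,\bj)$ is a bounded feasible vector. The remaining factors are bounded and do not depend on $j_u$. By Lemma~\ref{l:nocorr}, the error of each replacement vanishes as $n\to\infty$ and then $r\to\infty$. The right side becomes
\[
\E\Big[\Phi\avg_\bj x(G+H_\bj,\bj)\,w_b(\bj)\Big].
\]

Let $\Gamma^L$ be $\Gamma_{j_oj_{o'}}$ truncated to $[-L,L]$. Apply this computation first with $x=\Gamma^L$ and $b=c$, and then with $x=\Gamma^Lw_c/\sum_{b'}w_{b'}$, summed over $b$. The two results agree. By \eqref{e:Gamma} and H\"older's inequality, the truncation error vanishes as $L\to\infty$, uniformly in $n$ and $r$. Overlapping copies of $f$ and $f'$ contribute $o(1)$. We may thus replace $C_{\sigma_i\sigma_j}\Psi$ by $\Psi_r$ in \eqref{e:Lam}, at a cost that vanishes as $r\to\infty$.

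Along a further subsequence, $\varphi\mapsto\lim_n\E[\Phi\avg\Gamma_{ij}\varphi(i,j)]$ is defined on label-free local functions. It is bounded on $L^2(T,T')$ by \eqref{e:Gamma}, so it equals $\E[g_0\varphi]$ for some complex $g_0\in L^2(T,T')$. Therefore
\[
\Lambda(\delta\Psi)=\lim_r\E[g_0\Psi_r]=(\Psi,g_0),
\]
and $v_1,v_2$ are blind.

\emph{Step 4: independence.} Proposition~\ref{p:good}(iii) gives $\Lambda(U_h)=0$ for all $Y_0\in\cP$, and by continuity for $Y_0=zU_h$ with $z\in\R$. So $\chi(z)=\lim_n\E[F\exp(\ii z\bar U_h)]$ satisfies $\chi'(z)=-z|U_h|^2\chi(z)$. Hence $\chi(z)=\chi(0)\exp(-z^2|U_h|^2/2)$. This holds along all such subsequences, and for all powers of $F$, which proves asymptotic independence.
\end{proof}

\subsection{Better Recovery Gives Better Learning}
\begin{proposition}\label{p:back}
Let $\theta$ be good. Suppose that $\E[F\bar U_h]\to0$ for every $h$ and every bounded feasible $F(G)$. Then for $s_0<1$, every feasible estimator of the labels from $G_{s_0}$ has error at least $\mse(\theta)-o(1)$.
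\end{proposition}
\begin{proof}
Take $h$ as in Lemma~\ref{l:span}, and $m,g,Y_j$ as in Proposition~\ref{p:good}(ii).

\emph{Step 1: a control variate.} Let $s\in(s_0,1)$, and let $x,y$ be bounded feasible vectors computed from $G_s$. Put $z_i=\diag(\pi)^{-1}\psi_s(\deg_{G_s}i)$. Lemma~\ref{l:val}, applied between densities $0$ and $s$, shows that $\avg_ie_{\sigma_i}z_i^\top$ is the identity up to $O_\PP(n^{-1/2})$. Put
\[
x_i^\circ=x_i-z_i\cdot\rho(x),\qquad \hat x_i=x_i-z_i\cdot\hat\rho(x),
\]
where $\hat\rho$ uses $G\setminus G_s$. Both $\rho(x^\circ)$ and $\rho(\hat x)$ are $O_\PP(n^{-1/2})$. Define $y^\circ$ and $\hat y$ in the same way.

Let $A'$ be the adjacency matrix of $G\setminus G_s$, and let $\omega'=\E[A'\mid\sigma,G_s]$. The statistic $W=n^{-1/2}\hat x^\top A'\hat y$ is feasible. We have
\[
n^{-1/2}\hat x^\top\omega'\hat y=(1-s)\sqrt n\,\rho(\hat x)^\top C\rho(\hat y)+o_\PP(1)=o_\PP(1).
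\]
On any two bounded vectors fixed before $A'$ is revealed, the form $n^{-1/2}(A'-\omega')$ is bounded in $L^2$. By bilinearity and Lemma~\ref{l:val},
\[
W=W^\circ+o_\PP(1),\qquad W^\circ=n^{-1/2}(x^\circ)^\top(A'-\omega')y^\circ .
\]
Apply the hypothesis to truncations of $W$. Since $W^\circ$ is bounded in $L^2$ and each $\bar Y$ is bounded in $L^4$, we get $\E[W^\circ\bar U_h]\to0$.

Integration by parts in $A'$ gives, for $Y\in\cP$,
\[
\E[W^\circ\bar Y]=(1-s)\,\E\avg_{i,j}C_{\sigma_i\sigma_j}x_i^\circ y_j^\circ\,\nabla Y(i,j)+o(1).
\]
For $Y=\Delta_h$ this tends to zero, since $\rho(x^\circ)\to0$. Letting $Y$ run through the approximants of $S_h$, we conclude that
\begin{equation}\label{e:cv}
\E\avg_{i,j}C_{\sigma_i\sigma_j}x_i^\circ y_j^\circ\,g(i,j)\to0 .
\end{equation}

\emph{Step 2: choice of weights.} Let $b$ be a bounded feasible vector computed from $G_{s_0}$, let $\varphi(T)$ be bounded and local, and let $y(T)$ be balanced. Use \eqref{e:cv} with $x_i=b_i\varphi(i)$ and $y_j=y(j)$, evaluating $\varphi$ and $y$ in $G_s$. As $s\uparrow1$, neighborhoods of fixed radius in $G_s$ and $G$ agree with probability tending to one. So we may evaluate $\varphi$, $y$ and $z$ in $G$, with an error that vanishes as $n\to\infty$ and then $s\uparrow1$.

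Now $\rho(y)\to\E[yp]=0$, so $y^\circ$ can be replaced by $y$. The average over $j$ in \eqref{e:cv} becomes $e_{\sigma_i}\cdot(\zeta_y(i)+C\,\E[ym])$. The constant vector contributes nothing, because $\rho(x^\circ)\to0$. The correction $z_i\cdot\rho(x)$ contributes nothing either, because
\[
\avg_iz_i\,(e_{\sigma_i}\cdot\zeta_y(i))\to\E[z\,(p\cdot\zeta_y)]=0 .
\]
Hence $\E\avg_ib_i\,\varphi(i)\,\zeta_y(i)\cdot e_{\sigma_i}\to0$.

By Lemma~\ref{l:span}, we may replace $\varphi\zeta_y$ by $e_k-p_k\one$. This gives $\E\avg_ib_i(\one\{\sigma_i=k\}-p_k(i))\to0$. Given a feasible $\hat p$, project it onto the simplex, which does not increase its error, and take $b_i=\hat p_i(k)$. The cross term in the error then vanishes:
\[
\E\avg_i|e_{\sigma_i}-\hat p_i|^2=\mse(\theta)+\E\avg_i|\hat p_i-p(i)|^2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:ind}, it suffices to show that (a) is equivalent to \eqref{e:ind} holding at all regular points of $\cJ$. Fix a regular $\theta\in\cJ$. Let $t\downarrow1$ through values for which $t\theta$ is good and regular.

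Assume (a). By Proposition~\ref{p:forward} at $t\theta$, every bounded feasible $F(G)$ is asymptotically independent of $\bar{U_h^t}(\sigma,G_t)$. The limiting covariance of $\bar{S_h^t}(G_t)$ and $\bar{S_h}(G)$ is
\[
\ip{S_h^t}{RS_h}_t=\ip{\Delta_h^t}{RS_h}_t=\ip{\Delta_h}{S_h}=I(\theta)(h,h).
\]
Their squared $L^2$ distance thus tends to $I(t\theta)(h,h)-I(\theta)(h,h)$. Likewise, that of $\bar{\Delta_h^t}$ and $\bar{\Delta_h}$ tends to $|\Delta_h^t|_t^2-|\Delta_h|^2$. Both vanish as $t\downarrow1$, the first by regularity. So \eqref{e:ind} holds at $\theta$.

Conversely, \eqref{e:ind} at $t\theta$ and Proposition~\ref{p:back} show that every feasible estimator at $\theta$ has error at least $\mse(t\theta)-o(1)$. Letting $t\downarrow1$ gives (a).

For the last assertion, apply (c) to the test that thresholds $I(h,\hat h)$. This gives $h^\top Ih\le h^\top I\Omega Ih$ for all $h$, that is, $\Omega\succeq I^{-1}$.
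\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fisher}]
Read ``feasible'' with no time limit. The score of $G$ is the conditional mean of the score of $(\sigma,G)$. Hence
\[
\mathcal F_n(h,h)=I(h,h)+\E\big(\E[\bar U_h\mid G]\big)^2+o(1).
\]
By uniform integrability, $\mathcal F_n\to I$ if and only if $\E[F\bar U_h]\to0$ for all $h$ and all bounded $F$. The first claim now follows from \eqref{e:ind}. For the second, choose $\epsilon$ so that the lower limit of the Bayes error at $\theta$ is less than $\mse((1+\epsilon)\theta)$. Then the hypothesis of Proposition~\ref{p:back} fails at every good $t\theta$ with $1<t<1+\epsilon$.
\end{proof}

\appendix
\section{Additional Proofs}\label{s:app}

\subsection{Proof of Lemma~\ref{l:dense}}
Let $\nu_r$ be the law of $T$ cut at depth $r$. We show by induction that the elements of $\cR_0$ of depth at most $r$ are dense in $L^2((1+\deg)\nu_r)$. The case $r=0$ is trivial.

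Put $c=\max C_{kl}$. Given $\tau_o$, the subtrees $T_j$ cut at depth $r$ form a Poisson process with intensity at most $c\nu_r$. Its density with respect to the Poisson process of intensity $2c\nu_r$ is at most $\ee^{2c}2^{-\deg}$. So it suffices to prove density in $L^2$ of the latter process. By the Wiener--It\^o decomposition \cite{LP}, the sums
\[
\sum_{j_1,\dots,j_b\ \mathrm{distinct}}\varphi_1(T_{j_1})\cdots\varphi_b(T_{j_b}),\qquad \varphi_1,\dots,\varphi_b\in L^2(\nu_r),
\]
span a dense subspace. They depend continuously on the $\varphi$'s, and they lie in $\cR_0$ when the $\varphi$'s do. This completes the induction. Martingale convergence handles $r\to\infty$.

\subsection{Proof of Lemma~\ref{l:recip}}
Since $|\eta|=O(1+|m|)$, the compound Poisson sum $\xi$ is square-integrable. So all expectations below are finite. Write $\equiv$ for equality up to terms that are unchanged when the two responses are exchanged.

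Given $T,T'$, let $(k,l)$ have law $p_kC_{kl}p'_l/Z$, and let $\cov$ refer to this law. The marginal of $k$ is $p(T\oplus T')$. The conditional mean of $\xi'_l+B_{kl}$ given $k$ is $\eta'_k$ plus a constant. By \eqref{e:mecke},
\begin{align*}
\E[\xi^\top\Sigma_p\tilde\xi]=\E[m\cdot\tilde\xi]
&=\tilde a\cdot\E m+\E\big[Z\,\cov(\xi_k+\eta'_k,\ \tilde\eta'_k)\big]\\
&=\tilde a\cdot\E m+\E\big[Z\,\cov(\xi_k,\ \tilde\xi'_l+\tilde B_{kl})\big]+\E\big[Z\,\cov(\eta'_k,\tilde\eta'_k)\big].
\end{align*}
The left side and the last term are symmetric. So are $(\E m)^\top C\,\E\tilde m$ and $\E[Z\cov(B_{kl},\tilde B_{kl})]$. Swapping $T$ and $T'$ shows that $\E[Z\cov(\xi_k,\tilde\xi'_l)]$ is symmetric, and that $\E[Z\cov(\xi_k,\tilde B_{kl})]=\E[Z\cov(\xi'_l,\tilde B_{kl})]$. Hence
\[
0\equiv\big(\tilde\alpha-(C\circ\tilde B)\pi\big)\cdot\E m+\tfrac12\E\big[Z\,\cov(\xi_k+\xi'_l+B_{kl},\ \tilde B_{kl})\big].
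\]
The last expectation equals
\[
2(\E m)^\top(C\circ\tilde B)\pi+\pi^\top(C\circ B\circ\tilde B)\pi-\E\big[g\,p^\top(C\circ\tilde B)p'\big].
\]
Thus $0\equiv\tilde\alpha\cdot\E m-\frac12\E[g\,p^\top(C\circ\tilde B)p']\equiv-\cI(m;\tilde h)$.

\subsection{Proof of Lemma~\ref{l:span}}
By \eqref{e:g}, $p\cdot\zeta_y=(Cm+(C\circ B)p)\cdot\E[y(T')p']=0$. The balanced functions form a space of countable dimension. So it suffices to fix $T$ and show that a vector $z$ with $z\cdot\zeta_y(T)=0$ for all balanced $y$ is proportional to $p=p(T)$. Suppose that it is not.

Orthogonality to all balanced $y$ gives a vector $b$ such that $g\,z^\top Cp'=z^\top Cm'+b\cdot p'$ for every finite $T'$. By \eqref{e:g}, the same holds with $p$ in place of $z$ and some vector $\tilde b$. Eliminating $g$,
\begin{equation}\label{e:cross}
(z^\top Cm'+b\cdot p')\,p^\top Cp'=(p^\top Cm'+\tilde b\cdot p')\,z^\top Cp' .
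\end{equation}
This identity is unchanged by rescaling $(p',m')$ or adding a multiple of $p'$ to $m'$. Every finite tree has positive probability, so \eqref{e:resp} holds on all of them.

Rename the clusters so that $Cp(\emptyset)$ is strictly decreasing; then $*=1$. Take a finite list of finite trees $T_j$ such that the entrywise product $w=\prod_jCp(T_j)$ is strictly decreasing, and put $\eta^+=\sum_j\eta(T_j)$. Let the root of $T'$ carry $N$ copies of this list. In \eqref{e:cross} we may substitute $p'=p(\emptyset)\circ w^N$ and $m'=p'\circ(a+N\eta^+)$. The sequences $x^N$ and $Nx^N$, for distinct $x>0$, are linearly independent. So the terms with the factor $N$ cancel:
\[
\sum_{k<l}(u_kv_l-u_lv_k)(\eta^+_k-\eta^+_l)(w_kw_l)^N=0,\qquad u=Cz\circ p(\emptyset),\quad v=Cp\circ p(\emptyset).
\]
The vector $v$ is positive, and $u$ is not proportional to it because $C$ is invertible. Let $\ell$ be the first index with $u_\ell/v_\ell\ne u_1/v_1$. It does not depend on the list. Among pairs $k<l$ with $u_kv_l\ne u_lv_k$, the product $w_kw_l$ is maximized only at $(1,\ell)$. Hence $\eta^+_1=\eta^+_\ell$.

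Apply this to the list consisting of an arbitrary finite tree $T''$ and $L$ copies of $\emptyset$, for all large $L$. It follows that $\eta_1(T'')=\eta_\ell(T'')$. Now let $T''$ be a star whose number of leaves tends to infinity. Then $p(T'')\to e_1$ exponentially fast and $\xi(T'')$ grows at most linearly, so $m(T'')\to0$. Thus $\eta_k(T'')\to B_{k1}=\one\{k=1\}$, a contradiction.

\subsection{Proof of Lemma~\ref{l:calc}}
(i) Indicators of vertex-disjoint families of embeddings are independent. A joint cumulant of pattern counts is therefore a sum over families with connected union. A union with $a$ vertices and $b\ge a-1$ edges contributes $O(n^{a-b})$. So every joint cumulant is $n$ times a polynomial in $\theta$, plus $O(1)$. This gives the central limit theorem with moments. The law of large numbers is the standard local convergence of $G$ to $(T,\tau)$ \cite{BJR}, together with the bounded moments of neighborhood sizes.

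(ii) Let $\Psi=f\otimes f'$, with root colors $k,l$. The sum $\sum A_{ij}\Psi(i,j)$ differs from $[f\star f']$ by counts of connected graphs containing a cycle, which are $O(1)$ in $L^2$. The compensator is $C_{kl}[f][f']/n+O(1)$. By (i), this is $C_{kl}((\E f)[f']+(\E f')[f])$ plus a constant, up to $O(1)$ in $L^2$. This proves the first claim. The second follows from the identity
\[
\E[(A_{ij}-\omega)\Psi(i,j)Y\mid\sigma]=\omega(1-\omega)\,\E[\Psi(i,j)D_{ij}Y\mid\sigma],\qquad \omega=C_{\sigma_i\sigma_j}/n,
\]
which holds for any function $Y$.

(iii) We have $|f_N-\one_\emptyset|\le2^{\deg}\one\{\deg>N\}$. Generate $G$ from the labels and independent uniform edge variables, inside an Erd\H{o}s--R\'enyi graph of rate $\max C_{kl}$. The Efron--Stein inequality shows that the variance of $\sum_i(f_N-\one_\emptyset)(i)\,e_{\sigma_i}$ is at most $\epsilon_Nn$, where $\epsilon_N\to0$. So the limits defining $K$ exist and represent the actual counts of isolated vertices.

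For isolated $i$ we have $\gamma_i(k)\propto\pi_k\prod_{j\ne i}(1-C_{k\sigma_j}/n)$. With $\hat\pi=\avg_je_{\sigma_j}$, this gives
\[
\gamma_i=p(\emptyset)-\Sigma_\emptyset C(\hat\pi-\pi)+O(|\hat\pi-\pi|^2+1/n).
\]
Summing proves the first claim. A statistic $Y$ depends on the label of an isolated vertex $i$ only through the term $\kappa(Y)_{\sigma_i}$. Its conditional covariance with $e_{\sigma_i}$ is thus $\Sigma_{\gamma_i}\kappa(Y)$, which proves the second.

(iv) Given $\sigma$, expand $F$ in the orthogonal basis $\chi^s_E=\prod_{ij\in E}(A^s_{ij}-sC_{\sigma_i\sigma_j}/n)$, indexed by sets $E$ of pairs. Conditioning on $G_t$ maps $\chi_E^s$ to $(s/t)^{|E|}\chi_E^t$. The squared norm of the former is at least $(t/s)^{|E|}\ge1+(t/s-1)|E|$ times that of the latter. The sum in \eqref{e:smooth} weights each squared component of $\tilde F$ by $|E|$. This proves \eqref{e:smooth}. For the second claim take $F=Y/\sqrt n$ and use (i).

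(v) With $\omega_{ij}=C_{\sigma_i\sigma_j}/n$, the score of $(\sigma,G)$ is
\[
n^{-1/2}\Big(\sum_i\alpha_{\sigma_i}+\sum_{i<j}B_{\sigma_i\sigma_j}\frac{A_{ij}-\omega_{ij}}{1-\omega_{ij}}\Big).
\]
Linearizing $\sum_{i<j}B_{\sigma_i\sigma_j}\omega_{ij}$ in the cluster sizes shows that this is $\bar\Delta_h+o(1)$ in $L^2$. A second-order Taylor expansion gives the log-likelihood ratio. Covariance with the score is differentiation of the mean. The last claim follows by differentiating $\E_{t\theta}RY=\E_{s\theta}Y$.

\subsection{Proof of Lemma~\ref{l:ind}}
Let $F$ be a bounded feasible statistic, possibly vector-valued. Pass to a subsequence along which $(F,\bar S,\bar U)$ converges in law under $\theta$, where $\bar S=(\bar S_h)_h$ and $\bar U=(\bar U_h)_h$. Use the same letters for the limit. The Gaussian vectors $\bar S$ and $\bar U$ are independent. By Le Cam's third lemma, the limit law of $(F,\bar S)$ under $\theta_h$ has likelihood ratio
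\[
L_h=L_h^0\;\E\big[\exp(\bar U_h-|U_h|^2/2)\mid F,\bar S\big],\qquad L_h^0=\exp\big(\bar S_h-I(h,h)/2\big).
\]
Here $L_h^0=\E[L_h\mid\bar S]$ is the likelihood ratio of the experiment $\mathcal N(h,I^{-1})$. Bounded piecewise linear functions of $F$ and finitely many $\bar Y$, $Y\in\cP_0$, are feasible. They approximate every bounded function of $(F,\bar S)$ in the limit experiment.

If \eqref{e:ind} holds, then $\bar U_h$ is independent of $(F,\bar S)$, so $L_h=L_h^0$ and $\bar S$ is sufficient in the limit. The Neyman--Pearson lemma gives the bound in (c). The bound in (b) follows by taking for $F$ the projection of $\hat h$ onto the convex hull of the support of the prior.

Conversely, assume the bound in (b), and take the uniform prior on $\{0,h\}$. An experiment with likelihood ratio $L$ has Bayes risk $\frac12|h|^2\,\E[L/(1+L)]$. Thus $\E[L_h/(1+L_h)]\ge\E[L_h^0/(1+L_h^0)]$, and strict concavity forces $L_h=L_h^0$. If instead the bound in (c) holds, then $\E(L_h-c)_+\le\E(L_h^0-c)_+$ for all $c>0$. Integrating in $c$ gives $\E L_h^2\le\E(L_h^0)^2$, so again $L_h=L_h^0$. In both cases, replacing $h$ by its multiples shows that the conditional Laplace transform of $\bar U_h$ given $F$ is that of $\mathcal N(0,|U_h|^2)$. This is \eqref{e:ind}.

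\end{document}
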